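# Optimal Estimation of a Shift in a Mixed Quantum State Beyond the First Order

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

One of the oldest problems of quantum statistics is to determine how accurately a parameter can be read off from $n$ copies of a state [11]. A basic model is the family $S_\theta=e^{-i\theta A}Se^{i\theta A}$, $\theta\in\mathbb R$. Let $\mathsf D_n$ be the least variance of a covariant estimate of $\theta$ based on $n$ copies. The earlier work relevant to $\mathsf D_n$ falls into three groups.

1) Pure states. Here $4\mathsf D_n$ is the Fisher information of the $n$-fold convolution of the distribution of $A$. Combining this with the theorem of Johnson and Barron [13], Holevo [12, Theorem 3] proved that $n\mathsf D_n\to1/(4\sigma^2)$, where $\sigma^2<\infty$ is the variance of $A$. His hypotheses are weak differentiability of the density and finiteness of some $\mathsf D_n$. Through the same identity, [1] gives monotonicity of $n\mathsf D_n$, and Bobkov, Chistyakov and Götze [3] give an expansion in powers of $1/n$. Mixed states are left open in [12], and the identity does not hold for them.

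2) Mixed states, first order. Two-step adaptive estimates attain the bound $1/(nJ)$ asymptotically, where $J$ is the quantum Fisher information [7], [9]. Matsumoto [17] proved this in infinite dimensions under smoothness assumptions.

3) Mixed states, higher orders. Corrections to the Cramér–Rao lower bound appear in [2], [15], and $n^{-2}$ terms for particular unbiased estimates in [5]. We know of no determination of the optimal $n^{-2}$ term for general mixed states. Its classical counterpart involves Efron's statistical curvature [6].

In this paper $S$ is an arbitrary density operator such that some $\mathsf D_n$ is finite. In Secs. 2, 3 we express $\mathsf D_n$ as a least squares problem and identify it with the minimax risk over all measurements. In Sec. 4 we prove that $n\mathsf D_n$ decreases to $1/J$, with no regularity assumption. Our main result, Theorem 4 in Sec. 5, is the expansion
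$$\mathsf D_n=\frac1{nJ}+\frac c{n^2}+o(n^{-2}),$$
with an exact formula for $c$. It holds whenever $A$ and the symmetric logarithmic derivative have finite fourth moments. Sec. 6 gives the expansion to all orders for states of finite rank. Sec. 7 shows that entangled estimates can beat all separable covariant ones in the second order term by an arbitrarily large factor.

We consider only a one-dimensional parameter and quadratic loss. For pure states our expansions agree with [3], where the remainders are sharper.

## 2. Covariant Estimates

Let $A$ be a selfadjoint operator with absolutely continuous spectrum in a separable Hilbert space $\mathcal H$, and put $V_x=e^{-ixA}$. An *estimate* is a probability operator valued measure (POVM) $M$ on $\mathbb R$. It is *covariant* if $V_x^*M(\Delta)V_x=M(\Delta-x)$. Covariant estimates exist under our spectral assumption [12, Sec. 2]. Let $\mathsf D$ be the infimum of their variances in the state $S$. Subtracting a constant, we may take them centered.

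Write $S=\sum_js_j|e_j\rangle\langle e_j|$ with $s_j>0$, and let $\mathcal H_S$ be the support of $S$. We use the purification
$$\psi=\sum_j\sqrt{s_j}\,e_j\otimes e_j'\in\mathcal G=\mathcal H\otimes\mathcal K,$$
where $\{e_j'\}$ is an orthonormal basis of $\mathcal K$. Operators in $\mathcal H$ or $\mathcal K$ act in $\mathcal G$ on their own factor. Vectors of $\mathcal G$ may also be viewed as Hilbert–Schmidt operators $\mathcal H_S\to\mathcal H$, with $\psi=\sqrt S$. We put $\langle B\rangle=\operatorname{Tr}SB$. Inner products are antilinear in the first argument, and $(a,b)=\operatorname{Re}\langle a,b\rangle$.

By Naimark's dilation theorem, for a POVM $M$, a vector $\phi$ and a vector function $r$,
$$\Big\|\int M(dy)\phi\otimes r(y)\Big\|^2\le\int\|r(y)\|^2\langle\phi,M(dy)\phi\rangle.\tag{1}$$

Call $\tau\in\mathcal G$ *admissible* if
$$\langle\tau,V_xY\psi\rangle-\langle\psi,V_xY\tau\rangle=x\langle\psi,V_xY\psi\rangle\tag{2}$$
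for all $x\in\mathbb R$ and all bounded $Y$ in $\mathcal K$. The admissible vectors form a closed real affine set, possibly empty.

**Theorem 1.** For every state,
$$\mathsf D=\inf\{\|\tau\|^2:\tau\text{ admissible}\}=\inf_M\sup_\theta\int(y-\theta)^2\operatorname{Tr}S_\theta M(dy),$$
where $M$ ranges over all estimates. If $\mathsf D<\infty$, the infima are attained.

The second equality is of Hunt–Stein type [4]. Symmetric operators shifted by a unitary group, which enter the proof, were studied by Werner [20].

*Proof.* Let $M$ be covariant with finite second moment, and put $\tau=\int yM(dy)\psi$. For bounded $f$ we have $M(f)V_x=V_xM(f(\cdot+x))$, where $M(f)=\int f\,dM$. Take matrix elements between $\psi$ and $Y\psi$, and let $f$ run through truncations of the identity function. By (1), the limit is (2), and $\|\tau\|^2$ is at most the second moment of $M$.

Conversely, let $\tau=\sum\tau_j\otimes e_j'$ be admissible, and put $\psi_j=\sqrt{s_j}e_j$. Then (2) says that
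$$\langle\tau_j,V_x\psi_k\rangle-\langle\psi_j,V_x\tau_k\rangle=x\langle\psi_j,V_x\psi_k\rangle.$$
Let $P_0$ project onto the closed span $\mathcal H_0$ of the vectors $V_x\psi_j$, and set
$$TV_x\psi_j=P_0V_x(\tau_j+x\psi_j).$$
The preceding identity gives $\langle TV_y\psi_j,V_x\psi_k\rangle=\langle V_y\psi_j,TV_x\psi_k\rangle$. Hence $T$ extends by linearity to a well defined symmetric operator in $\mathcal H_0$. Put $T=0$ on $\mathcal H_0^\perp$, take a selfadjoint extension in a larger space, and compress its spectral measure to $\mathcal H$. The resulting estimate has mean square error
$$\sum_j\|(T-\theta)V_\theta\psi_j\|^2\le\|\tau\|^2\quad\text{for every }\theta.$$

Finally, suppose that some estimate has error at most $R$ for every $\theta$. The POVMs on $[-\infty,\infty]$, viewed as positive unital maps on $C[-\infty,\infty]$, form a compact convex set in the pointwise weak* topology. Those with error at most $R$ for every $\theta$ form a nonempty closed convex subset. It is preserved by the commuting continuous affine maps $M\mapsto V_x^*M(\cdot+x)V_x$. The Markov–Kakutani theorem gives a fixed point $M$. The operator $E=M(\{\pm\infty\})$ commutes with $V_x$, and $\langle E\rangle=0$. If $M'$ is any covariant estimate, then $M|_{\mathbb R}+E^{1/2}M'E^{1/2}$ is a covariant estimate with variance at most $R$.

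These three steps prove the equalities. A nonempty closed convex set has an element of least norm, which gives attainment. $\Box$

## 3. Multiple Observations

Theorem 1 applies to $S^{\otimes n}$, with purification $\Psi_n=\psi^{\otimes n}$ and group $V_x^{\otimes n}$, which we again denote by $V_x$. Admissibility is preserved by permuting the factors, by adding real multiples of $\Psi_n$, and by the map $\tau\mapsto\tau\otimes\psi$. For an admissible $\tau$, the number $\langle\Psi_n,\tau\rangle$ is real. Hence the admissible vector $\tau_n$ of least norm is symmetric and orthogonal to $\Psi_n$.

We use Hoeffding's decomposition [10] (see [8] for quantum U-statistics). Let $\mathcal N=\psi^\perp\subset\mathcal G$, and let $N_j$ project the $j$-th factor onto $\mathcal N$. By *degree* we mean the eigenvalue of $\sum_jN_j$. Let $\Pi$ be the symmetrizing projection, and put $a\vee b=\frac12(a\otimes b+b\otimes a)$. For symmetric $t\in\mathcal N^{\otimes k}$ put $U_n(t)=\Pi(t\otimes\Psi_{n-k})$. Every symmetric vector has a unique orthogonal expansion
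$$\tau=\sum_{k=0}^nU_n(t_k),\qquad\|\tau\|^2=\sum_{k=0}^n\binom nk^{-1}\|t_k\|^2.\tag{3}$$

**Theorem 2.** For every state, the sequence $n\mathsf D_n$ is nonincreasing.

This is the quantum form of a result of Kagan, Yu, Barron and Madiman on Pitman estimators [14].

*Proof.* Suppose $\mathsf D_n<\infty$ and write $\tau_n=\sum_{k\ge1}U_n(t_k)$. The vector $\Pi(\tau_n\otimes\psi)=\sum_kU_{n+1}(t_k)$ is admissible. By (3), it remains to note that $n\binom nk^{-1}=k\binom{n-1}{k-1}^{-1}$ is nonincreasing in $n$. $\Box$

From now on we assume that some $\mathsf D_n$ is finite. Our upper bounds all come from the following version of the two-step method of [7], [9].

For any $q$, there is a centered covariant estimate $M_0$, on some number $m$ of copies, with finite $q$-th moment. Indeed, the median of $2q+1$ independent outcomes of finite variance has tails $O(x^{-2q-2})$. We take $q$ as large as each argument requires.

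Given $d<n$, apply $M_0$ to $\nu=\lfloor(n-d)/m\rfloor$ disjoint blocks among the first $n-d$ copies. From the outcomes $y_1,\dots,y_\nu$ form
$$z=\frac1\nu\sum_ly_l,\qquad y=z+\zeta,$$
where $\zeta$ is an independent centered Gaussian variable of variance $1/n$. Let $M$ be the POVM of $y$. If $n-d$ is of order $n$, the Marcinkiewicz–Zygmund inequality gives $\mathsf E|y|^j=O(n^{-j/2})$ for $j\le q$.

Next, given a bounded Hermitian $Z$ in $\mathcal H^{\otimes d}$, measure $V_yZV_y^*$ on the last $d$ copies and add the outcome to $y$. This estimate is covariant. For a function $r:\mathbb R\to\mathcal G^{\otimes d}$ write
$$[r]=\Pi\int M(dy)\Psi_{n-d}\otimes r(y).$$
The first step in the proof of Theorem 1 shows that
$$[F]\text{ is admissible for }F(y)=(y+V_yZV_y^*)\Psi_d.\tag{4}$$

If $d$ is fixed and $v\in\mathcal G^{\otimes d}$ is a fixed vector of degree at least $p$, then
$$\|[y^jv]\|=O(n^{-(j+p)/2}).\tag{5}$$
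After averaging over $\zeta$, it suffices to prove this for $z^j$. Consider the monomials of $z^j$ containing $l$ distinct variables, $l_1$ of them to the first power, so that $j\ge2l-l_1$. There are $O(n^l)$ of them, with coefficients $O(n^{-j})$. Since $M_0$ is centered, each contributes the symmetrization of one of finitely many fixed vectors of degree at least $l_1+p$, padded with copies of $\psi$. By (3), the total is $O(n^{l-j-(l_1+p)/2})$, which gives (5).

## 4. The Limit Theorem

Let $\mathcal B$ be the real space of bounded Hermitian $B$ in $\mathcal H$ for which $x\mapsto V_x^*BV_x$ is infinitely differentiable in norm. Smoothing in $x$ shows that every bounded Hermitian operator is a strong limit of a bounded sequence in $\mathcal B$. Denote the derivative at $x=0$ by $\delta B$, and put
$$\partial B=\langle\delta B\rangle,\qquad\mathcal B_0=\{B\in\mathcal B:\langle B\rangle=0\}.$$
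The quantum Fisher information is
$$J=\sup\{(\partial B)^2:B\in\mathcal B_0,\ \langle B^2\rangle\le1\}\in(0,\infty].$$
It is positive, since otherwise $S$ would commute with $V_x$ and $A$ would have an eigenvector.

Let $\mathcal U$ be the closure of $\mathcal B_0\psi$, a real subspace of $\mathcal N$. If $J<\infty$, there is a unique $\ell\in\mathcal U$ with $\partial B=(\ell,B\psi)$, and $\|\ell\|^2=J$. Define a trace class operator $\dot S$ by $\operatorname{Tr}\dot SB=(\ell,B\psi)$ for bounded Hermitian $B$. Testing against $\mathcal B$ gives $S_x=S+\int_0^xV_y\dot SV_y^*\,dy$, so $\dot S$ is the derivative of $S_x$ at zero in trace norm.

**Theorem 3.** If some $\mathsf D_n$ is finite, then $n\mathsf D_n\downarrow1/J$, where $1/\infty=0$.

For a pure state with finite variance, $J=4\sigma^2$, so this contains [12, Theorem 3]. The classical analogue is due to Port and Stone [18].

*Proof.* Let $J<\infty$, and let $M$ be centered and covariant on $n$ copies, with outcome distribution $\mu$. Put $\ell_n=nU_n(\ell)$, so that $\|\ell_n\|^2=nJ$. For $f(x)=a\tanh(x/a)$, differentiating $\operatorname{Tr}S_\theta^{\otimes n}M(f)$ at $\theta=0$ gives
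$$\int f'd\mu=(\ell_n,M(f)\Psi_n)\le\Big(nJ\int x^2\,d\mu\Big)^{1/2}.$$
Letting $a\to\infty$, we obtain $n\mathsf D_n\ge1/J$.

For the converse, fix $0<\varepsilon<1$ and choose $X\in\mathcal B_0$ with $\partial X=1$ and $\langle X^2\rangle\le1/J+\varepsilon$. Use the two-step estimate with $d=\lfloor(1-\varepsilon)n\rfloor$, taking for $Z$ the average of $X$ over the $d$ copies. Its conditional mean given $y$ is $y+\langle V_yXV_y^*\rangle=O(y^2)$. Its second moment is therefore at most
$$C\,\mathsf Ey^4+d^{-1}\mathsf E\langle V_yX^2V_y^*\rangle=d^{-1}(\langle X^2\rangle+o(1)).$$
Hence $\limsup n\mathsf D_n\le(1/J+\varepsilon)/(1-\varepsilon)$. Let $\varepsilon\to0$ and apply Theorem 2. $\Box$

## 5. The Second Order Term

We now impose a moment assumption.

(A) *One has $\psi\in\mathcal D(A^2)$, and there is a closed densely defined symmetric operator $L$ in $\mathcal H$ with $\psi\in\mathcal D(L^2)$ and $L\psi=\ell$.*

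Thus $A$ and a symmetric logarithmic derivative $L$ have finite fourth moments. The condition on $A$ already makes $J$ finite, because $\partial B=2\operatorname{Im}\langle B\psi,A\psi\rangle$. It also gives
$$(\ell,u)=2\operatorname{Im}\langle u,A\psi\rangle,\qquad u\in\mathcal U.\tag{6}$$
If $S$ has finite rank, $L$ can be chosen of finite rank (Lemma 1 below), and (A) reduces to $\operatorname{Tr}SA^4<\infty$.

Let $\mathcal W$ be the set of operators $W=bA+Y$ with $\langle\psi,W\psi\rangle=0$, where $b\in\mathbb R$ and $Y$ is bounded and Hermitian in $\mathcal K$. Put $\xi=\ell/J$. Let $\mathcal T$ be the set of symmetric $t\in\mathcal N\otimes\mathcal N$ such that
$$2\operatorname{Im}\langle t,W\psi\otimes W\psi\rangle+\operatorname{Im}\langle\xi,W^2\psi\rangle=0\quad\text{for all }W\in\mathcal W.\tag{7}$$

**Theorem 4.** Suppose that (A) holds and some $\mathsf D_n$ is finite. Then $\mathcal T$ is nonempty, and
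$$\mathsf D_n=\frac1{nJ}+\frac c{n^2}+o(n^{-2}),\qquad c=2\min_{t\in\mathcal T}\|t\|^2.$$

For a state of finite rank, (7) is a finite system of linear equations. For a pure state it is a single equation and gives $c=\mu_3^2/(8\sigma^8)$, where $\mu_3$ is the third central moment of $A$. This agrees with [3, (1.5)]. The examples discussed in [3, Sec. 1] show that no moment of $A$ of order below four suffices, even for pure states. We do not know whether the condition on $L$ can be dropped.

The proof uses four lemmas, which are proved in the Appendix.

**Lemma 1.** A vector $v\in\mathcal N$ belongs to $\mathcal U$ if and only if $\operatorname{Im}\langle v,Y\psi\rangle=0$ for all bounded Hermitian $Y$ in $\mathcal K$. If $S$ has finite rank, every such $v$ equals $B\psi$ for a Hermitian $B$ with range in $\operatorname{Ran}v+\mathcal H_S$.

Let $\mathcal U_0=\{u\in\mathcal U:(\ell,u)=0\}$, and let $\mathcal V$ be the closure of $\mathcal W\psi$. By Lemma 1 and (6),
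$$\mathcal U_0=\{v\in\mathcal N:\operatorname{Im}\langle v,w\rangle=0\text{ for all }w\in\mathcal V\}.\tag{8}$$
In the symmetric part of $\mathcal N\otimes\mathcal N$, consider the closed real spans
$$\mathcal E=\overline{\operatorname{span}}_{\mathbb R}\{iw\otimes w:w\in\mathcal V\},\qquad\mathcal F=\overline{\operatorname{span}}_{\mathbb R}\{u\otimes u:u\in\mathcal U_0\}.$$
By (8), they are orthogonal with respect to $(\cdot,\cdot)$.

**Lemma 2.** Under (A), one has $\ell\in\mathcal D(A)$ and $A\psi\in\mathcal D(L)$, and the vector
$$\kappa=J^{-1}i(AL-LA)\psi-\psi$$
belongs to $\mathcal U$. Put $\beta=(\ell,\kappa)$. There are bounded Hermitian $X_n$ and numbers $\varepsilon_n\to0$ such that $f_n(y)=(y+V_yX_nV_y^*)\psi$ satisfies, for all $y$,
$$\|f_n(y)-\xi+y\kappa\|\le\frac{\varepsilon_n}{\sqrt n}(1+ny^2),\qquad\Big|\langle\psi,f_n(y)\rangle-\frac\beta2y^2\Big|\le\frac{\varepsilon_n}n(1+ny^2)^2.$$

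**Lemma 3.** Let $d=2$. If $r$ is continuous, $r(y)\perp\Psi_2$ and $\|r(y)\|\le1+ny^2$, then $\|[r]\|\le Cn^{-1/2}$, with $C$ independent of $r$ and $n$.

**Lemma 4.** The tensor $t^0=-\xi\vee\kappa+\frac\beta2\xi\otimes\xi$ belongs to $\mathcal E\oplus\mathcal F$. If $S$ has finite rank, the complex span of $\mathcal U_0$ is dense in $\mathcal N$.

We shall also obtain the formula
$$c=2\operatorname{dist}(t^0,\mathcal F)^2.\tag{9}$$
With $\kappa_0=\kappa-\beta\xi$, one has
$$2\|t^0\|^2=\frac{\|\kappa_0\|^2}J+\frac{\beta^2}{2J^2}+|\langle\xi,\kappa_0\rangle|^2.$$
The first two terms have the form of Efron's classical coefficient [6]. The third term and the reduction by $\mathcal F$ come from noncommutativity.

*Proof of Theorem 4. Constraints on admissible vectors.* Let $\tau=\sum U_n(t_k)$ be admissible. For $W=bA+Y\in\mathcal W$, let $W_n$ be the sum of $W$ over the $n$ factors. Since $e^{-ixW_n}=V_{bx}(e^{-ixY})^{\otimes n}$, equation (2) gives
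$$\langle\tau,e^{-ixW_n}\Psi_n\rangle-\overline{\langle\tau,e^{ixW_n}\Psi_n\rangle}=bx\langle\Psi_n,e^{-ixW_n}\Psi_n\rangle.\tag{10}$$
Comparing the coefficients of $x$ and $x^2$, we find
$$2\operatorname{Im}\langle\tau,W_n\Psi_n\rangle=b,\qquad\operatorname{Im}\langle\tau,W_n^2\Psi_n\rangle=0.$$
As $t_0$ is real, these equations read
$$2\operatorname{Im}\langle t_1,W\psi\rangle=b,\qquad2\operatorname{Im}\langle t_2,W\psi\otimes W\psi\rangle+\operatorname{Im}\langle t_1,W^2\psi\rangle=0.\tag{11}$$
By (6), $\xi$ satisfies the first equation too. Hence $t_1-\xi\in\mathcal U_0$, so $(t_1-\xi,\xi)=0$ and
$$\|\tau\|^2=\frac1{nJ}+\|\tau-U_n(\xi)\|^2.\tag{12}$$

*Upper bound.* The vectors $B\psi$ with $B\in\mathcal B_0$ and $\partial B=0$ are dense in $\mathcal U_0$. Choose finitely many such $B_j$ and real numbers $\alpha_j$. The tensors $h=\sum\alpha_jB_j\psi\otimes B_j\psi$ obtained in this way are dense in $\mathcal F$. Apply (4) with $d=2$ and
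$$Z=X_n\otimes I+\sum_j\alpha_jB_j\otimes B_j.$$
We have $V_yB_jV_y^*\psi=B_j\psi-y\,\delta B_j\psi+O(y^2)$, and the first two terms lie in $\mathcal N$. Together with Lemma 2 this gives
$$F(y)=(\xi-y\kappa)\otimes\psi+\tfrac\beta2y^2\Psi_2+h+yh'+r_0(y)\Psi_2+r_1(y).$$
Here $h'\in\mathcal N\otimes\mathcal N$ is fixed, $r_1(y)\perp\Psi_2$, and, uniformly in $y$,
$$|r_0(y)|\le o(n^{-1})(1+ny^2)^2,\qquad\|r_1(y)\|\le o(n^{-1/2})(1+ny^2).$$
By (1), Lemma 3 and (5), respectively, the vectors $[r_0\Psi_2]$, $[r_1]$ and $[yh']$ are $o(1/n)$.

Let $\tau^0=\int yM_0(dy)\Psi_m$, and let $U_m(\eta)$ be the degree one part of $\Pi\tau^0$. By (11), $\eta-\xi\in\mathcal U_0$. Expanding $y$ and $y^2$ as in the proof of (5), we obtain
$$[y\kappa\otimes\psi]=U_n(\eta\vee\kappa)+O(n^{-3/2}),$$
$$[y^2\Psi_2]=\gamma_n\Psi_n+U_n(\eta\otimes\eta)+O(n^{-3/2}),$$
with $\gamma_n$ real. In the second formula the terms $y_ly_{l'}$, $l\ne l'$, produce $U_n(\eta\otimes\eta)$, while the terms $y_l^2$ contribute only to $\gamma_n\Psi_n$ and the remainder.

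Removing a real multiple of $\Psi_n$ from $[F]$, we get admissible symmetric vectors
$$U_n(\xi)+U_n(t)+o(1/n),\qquad t=-\eta\vee\kappa+\tfrac\beta2\eta\otimes\eta+h.\tag{13}$$
Put $u=\eta-\xi$. Since $u,\kappa_0\in\mathcal U_0$,
$$t-t^0=-u\vee\kappa_0+\tfrac\beta2u\otimes u+h\in\mathcal F.$$
As $h$ varies, $t$ runs through a dense subset of $t^0+\mathcal F$. By (3) and (12),
$$\limsup n^2\Big(\mathsf D_n-\frac1{nJ}\Big)\le2\operatorname{dist}(t^0,\mathcal F)^2.\tag{14}$$
The first two components of (13) converge to $\xi$ and $t$. Passing to the limit in (11) shows that $t\in\mathcal T$. Since $\mathcal F\perp\mathcal E$, it follows that $\mathcal T=t^0+\mathcal E^\perp$.

*Lower bound.* Let $t_k^{(n)}$ be the components of $\tau_n$. By (3) and (12),
$$n^2\Big(\mathsf D_n-\frac1{nJ}\Big)\ge n\|t_1^{(n)}-\xi\|^2+2\|t_2^{(n)}\|^2.$$
The left side is bounded by (14). Hence $t_1^{(n)}\to\xi$ and $t_2^{(n)}$ is bounded. By (11), every weak limit point of $t_2^{(n)}$ lies in $\mathcal T$. The lower limit of the left side is therefore at least
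$$2\min_{t\in\mathcal T}\|t\|^2=2\|P_{\mathcal E}t^0\|^2,$$
where $P_{\mathcal E}$ is the real orthogonal projection onto $\mathcal E$. By Lemma 4, this equals the right side of (14). The theorem and (9) follow. $\Box$

## 6. Expansion to All Orders

**Theorem 5.** Suppose that $S$ has finite rank, all moments of $A$ are finite, and some $\mathsf D_n$ is finite. Then there are real numbers $c_1=1/J$, $c_2=c$, $c_3,\dots$ such that, for every $k$,
$$\mathsf D_n=\sum_{j=1}^kc_jn^{-j}+O(n^{-k-1}).$$

*Proof.* Let $\mathcal N_\infty$ consist of the vectors of $\mathcal N$ lying in the domains of all powers of $A$. Let $\mathcal I_n$ be the real space of differences of admissible vectors. Then $\tau_n$ is the real orthogonal projection of any admissible vector onto $\mathcal I_n^\perp$. Fix $d\ge1$. We shall construct an element of $\mathcal I_n^\perp$ which is within $O(n^{-(d+1)/2})$ of an admissible vector.

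A *term* is a sequence $n^{-a}U_n(t)$, where $a\ge0$ is an integer and $t$ belongs to the $k$-th algebraic symmetric power of $\mathcal N_\infty$, $k\ge1$. Its *weight* is $2a+k$, so that its norm is $O(n^{-\text{weight}/2})$.

*Step 1. Every such $t$ is a finite real linear combination of tensors $u^{\otimes k}$, $u\in\mathcal U_0\cap\mathcal N_\infty$, and $iw^{\otimes k}$, $w\in\mathcal V$.*

The space $\mathcal N_1=\mathcal V+i\mathcal V\subset\mathcal N_\infty$ is finite dimensional. By (8), $\mathcal U_0=\mathcal U_1\oplus\mathcal N_2$, where $\mathcal N_2=\mathcal N\ominus\mathcal N_1$ and $\mathcal U_1$ is the real orthogonal complement of $i\mathcal V$ in $\mathcal N_1$. The space $\mathcal V\cap i\mathcal V$ is complex orthogonal to $\mathcal U_0$, so it vanishes by Lemma 4. The space $\mathcal U_1\cap i\mathcal U_1$ is complex orthogonal to $\mathcal N_1$, so it also vanishes. Thus real bases of $\mathcal V$ and of $\mathcal U_1$ are complex bases of $\mathcal N_1$.

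Consequently, the real spans of $\{u^{\otimes k}:u\in\mathcal U_1\}$ and $\{iw^{\otimes k}:w\in\mathcal V\}$ each have half the real dimension of the $k$-th symmetric power of $\mathcal N_1$. They are orthogonal, so together they fill it. In a symmetrized product with a factor in $\mathcal N_2\cap\mathcal N_\infty$, expand the factors from $\mathcal N_1$ in a basis of $\mathcal U_1$ and move all complex scalars into that factor. Polarization completes Step 1.

*Step 2. Almost admissible vectors.* Consider the real symmetric algebra over $\mathcal B_0$. To a monomial $B_1\cdots B_k$ associate the average over permutations of $B_1\otimes\dots\otimes B_k\otimes I^{\otimes(n-k)}$. This defines a linear map $p\mapsto\hat p_n$ on polynomials of degree at most $n$. The action of $\delta$ on $\hat p_n$ corresponds to the derivation $\delta=\partial+\delta_0$, where $\delta_0B=\delta B-\partial B\cdot I$. The derivation $\delta_0$ preserves degrees. The derivation $\partial$ lowers degrees by one and maps degree $j+1$ onto degree $j$: it is the partial derivative with respect to any $X\in\mathcal B_0$ with $\partial X=1$.

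Call a polynomial $p$ of degree at most $d$, without constant term, *good* if $\delta p-1$ is homogeneous of degree $d$. Solving $\partial p_{j+1}=-\delta_0p_j$ successively, starting from $p_1=X$, gives a good polynomial $p_1+\dots+p_d$.

If $u\in\mathcal U_0\cap\mathcal N_\infty$, Lemma 1 gives $u=B\psi$ with $B\in\mathcal B_0$ and $\partial B=0$. For $k\le d$, the same recursion starting from $B^k$ gives a polynomial $q$ with $\delta q$ homogeneous of degree $d$. Adding real multiples of $q$ preserves goodness. Since $\mathcal B_0\psi\subset\mathcal N_\infty$,
$$\hat q_n\Psi_n=U_n(u^{\otimes k})+\text{terms of weight}>k.\tag{15}$$

For good $p$, apply (4) with $Z=\hat p_d$. For $j\ge1$,
$$F^{(j)}(0)=(-1)^j\delta^{j-1}(\delta Z-I)\Psi_d,$$
which has degree at least $d+1-j$. Taylor's formula with remainder $O(|y|^{d+1})$, together with (1) and (5), yields
$$[F]=\hat p_n\Psi_n+O(n^{-(d+1)/2}).\tag{16}$$
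This is uniform over good $p$ in a bounded subset of a finite dimensional space.

*Step 3. Vectors in $\mathcal I_n^\perp$.* Subtracting (10) for two admissible vectors and differentiating, we find $iW_n^j\Psi_n\in\mathcal I_n^\perp$ for all $j\ge0$. Put $w=W\psi$ and define the formal series
$$a(x)=\frac{e^{xW}\psi}{\langle\psi,e^{xW}\psi\rangle}-\psi=xw+\dots,$$
whose coefficients lie in $\mathcal N_\infty$. The coefficient of $x^k$ in
$$(\psi+a(x))^{\otimes n}=\sum_j\binom njU_n(a(x)^{\otimes j})$$
is a real polynomial in $W_n$ applied to $\Psi_n$. Multiplying it by $ik!\,n^{-k}$ gives an element of $\mathcal I_n^\perp$ of the form
$$U_n(iw^{\otimes k})+\text{terms of weight}>k.\tag{17}$$

*Step 4. Elimination.* Start with a good $p$ and $\pi_n=0$. Split the terms of lowest weight in $\hat p_n\Psi_n-\pi_n$ by Step 1. Remove the terms of the first kind by adding real multiples of $n^{-a}q$ to $p$, using (15). Remove those of the second kind by adding real multiples of $n^{-a}$ times (17) to $\pi_n$. Only terms of higher weight are created.

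After at most $d$ rounds, $p$ is good and has coefficients polynomial in $1/n$, the vector $\pi_n\in\mathcal I_n^\perp$ is a finite sum of terms, and $\hat p_n\Psi_n-\pi_n=O(n^{-(d+1)/2})$. Projecting (16) onto $\mathcal I_n^\perp$ gives $\tau_n=\pi_n+O(n^{-(d+1)/2})$. Hence
$$\mathsf D_n=\|\pi_n\|^2+O(n^{-1-d/2}).$$
By (3), $\|\pi_n\|^2$ is a rational function of $n$. Since $d$ is arbitrary, the expansion follows. $\Box$

## 7. Semiclassical Estimation

Call an estimate *separable* if every $M(\Delta)$ lies in the weak* closed convex cone generated by the products $E_1\otimes\dots\otimes E_n$, $E_j\ge0$. This includes measuring the copies one at a time, adaptively. Let $\mathsf D_n^{\rm sep}$ be the infimum of the variances of separable covariant estimates.

If $\mathsf D_1<\infty$, the estimate in the proof of Theorem 3 can be taken separable, so $n\mathsf D_n^{\rm sep}\to1/J$. The first order advantage of entanglement found in [12, Sec. 5] thus disappears when adaptation is allowed, even among covariant estimates. We show that an advantage remains at the second order.

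Let $\mathcal H=\mathbb C^2\otimes L^2(\mathbb R)$, with Pauli matrices $\sigma_x,\sigma_y,\sigma_z$, position $Q$ and momentum $P$. For $0<r<1$ and $\gamma>0$ put
$$A=\tfrac12(\sigma_y+\sigma_z)+P,\qquad S=\tfrac12(I+r\sigma_z)\otimes|\phi\rangle\langle\phi|,\qquad\phi(x)\propto e^{-\gamma x^2/4}.$$
The observable $Q$ is covariant with variance $1/\gamma$, so Theorems 4 and 5 apply.

**Theorem 6.** In this model $J=r^2+\gamma$, and
$$c\le\frac{2r^2}{J^2\gamma}\Big(1-r^2+\frac{r^4}\gamma\Big),\qquad\liminf n^2\Big(\mathsf D_n^{\rm sep}-\frac1{nJ}\Big)\ge\frac{r^2(2-r^2)}{J^3}.$$
The ratio of the second bound to the first tends to infinity as $r\to1$ and $\gamma\to\infty$.

*Proof.* Direct calculation gives $L=r\sigma_x+\gamma Q$ and $i[A,L]=J(K+I)$, where $K=\frac rJ(\sigma_z-r-\sigma_y)$. Hence
$$\kappa=K\psi,\qquad\beta=0,\qquad\|\kappa\|^2=r^2(2-r^2)/J^2.$$
Put $g=Q\psi$ and $u=\sigma_x\psi-rg$. The vectors $\kappa$, $g-\xi$, $u$ and $ig=2P\psi/\gamma$ belong to $\mathcal U_0$. Therefore $t^0+\mathcal F$ contains
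$$t=-g\vee\kappa-\frac{r^2}J(ig)\vee u=-\frac rJ\,g\vee\big((\sigma_z-r)\psi-(\sigma_y-ir\sigma_x)\psi-ir^2g\big).$$
The three vectors in the last bracket are mutually orthogonal, with squared norms $1-r^2$, $1-r^2$ and $r^4/\gamma$. Computing $2\|t\|^2$ and using (9) gives the bound on $c$.

For the second bound, regard $\mathcal G$ as a real Hilbert space and put
$$\rho(a,b)=\tfrac12\operatorname{Tr}_{\mathcal K}(|a\rangle\langle b|+|b\rangle\langle a|).$$
Extend $\rho$ multiplicatively to a bilinear map on the $n$-th algebraic *real* tensor power of $\mathcal G$, whose norm we denote by $\|\cdot\|_{\mathbb R}$. Then $\operatorname{Tr}\rho(\Phi,\Phi)=\|\Phi\|_{\mathbb R}^2$. Also $\operatorname{Tr}\rho(\Phi,\Phi)E\ge0$ for every product $E$ of positive operators, since the real tensor product of positive operators is positive. For separable $M$, the Cauchy–Schwarz inequality therefore gives
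$$\big(\operatorname{Tr}\rho(\Psi_n,\Phi)M(f)\big)^2\le\|\Phi\|_{\mathbb R}^2\operatorname{Tr}S^{\otimes n}M(f^2).\tag{18}$$

Let $R=\rho(\psi,\kappa)=\frac12(SK+KS)$. It is traceless and supported on $\mathcal H_S$. Hence $\dot R=-i[A,R]$ has zero compression to $\mathcal H_S^\perp$, and $\dot R=\rho(\psi,v)$ for some $v=L'\psi$ with $L'$ Hermitian of finite rank. We have $(\psi,v)=0$ and
$$(\ell,v)=\operatorname{Tr}\dot RL=J\operatorname{Tr}R(K+I)=J\|\kappa\|^2.$$
Consider the operator of unit trace
$$\Sigma=S^{\otimes n}-\frac1n\sum_jS^{\otimes(j-1)}\otimes R\otimes S^{\otimes(n-j)}.$$
The derivative of $V_x\Sigma V_x^*$ at zero is $\rho(\Psi_n,\Phi)$, where
$$\Phi=\sum_j(\ell-v/n)_j-\frac1n\sum_{j\ne k}\ell_j\kappa_k.$$
Here the subscripts indicate factors, and all other factors are $\psi$. Consequently,
$$\|\Phi\|_{\mathbb R}^2=n\|\ell-v/n\|^2+\frac{n-1}nJ\|\kappa\|^2=J(n-\|\kappa\|^2)+O(1/n).$$
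If $M$ is covariant and $f(x)=a\tanh(x/a)$, then $\operatorname{Tr}\rho(\Psi_n,\Phi)M(f)=\operatorname{Tr}\Sigma M(f')$, which tends to $1$ as $a\to\infty$. By (18),
$$\mathsf D_n^{\rm sep}\ge\|\Phi\|_{\mathbb R}^{-2}=\frac1{nJ}+\frac{\|\kappa\|^2}{n^2J}+O(n^{-3}).\qquad\Box$$

## 8. Appendix

*Proof of Lemma 1.* Necessity follows because operators in $\mathcal H$ and $\mathcal K$ commute. Conversely, write $v=\sum v_j\otimes e_j'$. The condition says that $Be_j=v_j/\sqrt{s_j}$ defines a symmetric operator on the span of the $e_j$. Let $P_k$ project onto the span of $e_1,\dots,e_k$, and put
$$B_k=BP_k+(BP_k)^*-P_kBP_k.$$
This operator is Hermitian. The components of $B_k\psi$ are $v_j$ for $j\le k$ and $P_kv_j$ for $j>k$. Hence $B_k\psi\to v$, with equality once $k$ equals the rank of $S$. Subtracting $\langle B_k\rangle\to0$ and smoothing shows that $v\in\mathcal U$. $\Box$

*Proof of Lemma 2.* Let $B$ be $A$ or $L$. For a finite set of indices with spectral projection $E$, the Schatten 4-norm satisfies
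$$\|BS^{1/4}E\|_4^4=\sum_{j,k}\sqrt{s_js_k}\,|\langle e_j,B^2e_k\rangle|^2\le\sum_ks_k\|B^2e_k\|^2,$$
with sums over that set. Since $B$ is closed, (A) implies that $BS^{1/4}$ is everywhere defined and of Schatten class 4.

Complete $\{e_j\}$ to an eigenbasis of $S$. The equation $L\psi=\ell$ gives
$$(s_j+s_k)L_{jk}=-2i(s_k-s_j)A_{jk}\qquad(s_k>0).$$
Let $P_S$ project onto $\mathcal H_S$, and define in $\mathcal H_S$
$$\Gamma=\int_{\mathbb R}S^{ix}(P_SAS^{1/4})^*S^{-ix}\frac{dx}{\cosh\pi x}.$$
This operator is of Schatten class 4, and
$$\Gamma_{jk}=\frac{2\sqrt{s_js_k}}{s_j+s_k}\,s_j^{1/4}A_{jk}.$$
(The same multiplier describes the optimal purification in [16].) Comparing matrix elements gives
$$A\psi=\tfrac i2\ell+S^{1/4}\Gamma.$$
By Hölder's inequality, $AS^{1/4}\Gamma$ and $LS^{1/4}\Gamma$ are Hilbert–Schmidt. Since $A\psi\in\mathcal D(A)$ and $\ell\in\mathcal D(L)$, we conclude that $\ell\in\mathcal D(A)$ and $A\psi\in\mathcal D(L)$.

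Put $X=L/J$. Take a selfadjoint extension of $X$ in a larger space, cut it off to $[-a,a]$, and compress it to $\mathcal H$, obtaining $X^{(a)}$. The fourth moment condition gives $\|X^{(a)}\psi-\xi\|=o(1/a)$. Also $X^{(a)}A\psi\to XA\psi$. Choosing $a=a_n$ with $a_n/\sqrt n\to0$ sufficiently slowly, and centering, we obtain $X_n$ with
$$\langle X_n\rangle=0,\quad\|X_n\|=o(\sqrt n),\quad\|X_n\psi-\xi\|=o(n^{-1/2}),\quad X_nA\psi\to XA\psi.$$

Below, $\omega(y)$ denotes any bounded function, independent of $n$, that tends to zero as $y\to0$. Splitting at $|y|=n^{-1/4}$ shows that
$$\|y\omega(y)\|\le o(n^{-1/2})(1+ny^2).$$
Write $V_y^*\psi=\psi+iyA\psi+\chi(y)$, where $\chi(y)=-\frac12y^2A^2\psi+y^2\omega(y)$. Then
$$X_nV_y^*\psi=\xi+iyXA\psi+o(n^{-1/2})(1+ny^2).$$
Apply $V_y$, using $V_y\xi=\xi-iyA\xi+y\omega(y)$ and $V_yXA\psi=XA\psi+\omega(y)$. This gives the first inequality of the lemma.

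Next,
$$\begin{aligned}\langle V_y^*\psi,X_nV_y^*\psi\rangle={}&2(X_n\psi,iyA\psi+\chi)+y^2\langle A\psi,X_nA\psi\rangle\\&+2(iyX_nA\psi,\chi)+\langle\chi,X_n\chi\rangle.\end{aligned}$$
Replacing $X_n\psi$ by $\xi$ and $X_nA\psi$ by $XA\psi$ in the first line costs $o(n^{-1/2})|y|+o(1)y^2$. The second line is $O(|y|^3)+o(\sqrt n)y^4$. By (6), $2(\xi,iyA\psi)=-y$. Hence
$$\langle\psi,f_n(y)\rangle=y^2\big(\langle A\psi,XA\psi\rangle-(\xi,A^2\psi)\big)+o(n^{-1})(1+ny^2)^2.$$
The coefficient of $y^2$ equals $\operatorname{Im}\langle\kappa,A\psi\rangle$.

Finally, $f_n(y)-\langle\psi,f_n(y)\rangle\psi$ belongs to $\mathcal U$. Taking $y=n^{-1/2}$ in the two estimates exhibits $\kappa$ as a limit of elements of $\mathcal U$. Then (6) gives $\operatorname{Im}\langle\kappa,A\psi\rangle=\beta/2$. $\Box$

*Proof of Lemma 3.* Let $\Phi=\int M(dy)\Psi_{n-2}\otimes r(y)$, and let $\Phi_k$ be its part of degree $k$. The projection
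$$E=I-(I-N_{n-1})(I-N_n)\le N_{n-1}+N_n$$
fixes $\Phi_k$. For the symmetric vector $\chi=\Pi\Phi_k$ we have $\|E\chi\|^2\le(2k/n)\|\chi\|^2$. From $\|\chi\|^2=\langle E\chi,\Phi_k\rangle$ it follows that $\|\chi\|^2\le(2k/n)\|\Phi_k\|^2$. Thus
$$\|[r]\|^2\le\frac2n\sum_j\|N_j\Phi\|^2.$$
The last two summands are bounded, by (1). Those corresponding to unused copies vanish.

To estimate the others, integrate out $\zeta$. This replaces $r(y)$ by $\bar r(z)=\mathsf E_\zeta r(z+\zeta)$, and
$$\|\bar r'(z)\|=\|n\mathsf E_\zeta\,\zeta r(z+\zeta)\|\le C\sqrt n(1+nz^2).$$
Suppose that copy $j$ belongs to block $l$, and put $z_l=z-y_l/\nu$. The vector obtained from $\Phi$ by replacing $\bar r(z)$ with $\bar r(z_l)$ is annihilated by $N_j$. By (1) and Hölder's inequality,
$$\|N_j\Phi\|^2\le\mathsf E\|\bar r(z)-\bar r(z_l)\|^2\le\frac{Cn}{\nu^2}\,\mathsf E\,y_l^2(1+nz^2+nz_l^2)^2\le\frac{C'}n.$$
Summing over $j$ proves the lemma. $\Box$

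*Proof of Lemma 4.* The first part adapts the argument of Rieffel and van Daele for the commutation theorem for tensor products [19]. Let $\Omega$ be a symmetric tensor real orthogonal to $\mathcal E$ and $\mathcal F$. Define a bounded antilinear operator $R$ in $\mathcal N$ by $\langle b,Ra\rangle=\langle a\otimes b,\Omega\rangle$. By symmetry, $\langle a,R^2a\rangle=\|Ra\|^2$. Thus $R^2$ is a positive linear operator, and its support projection $E$ satisfies $ER=R$.

By (8), the orthogonality assumptions give $R\mathcal U_0\subset i\mathcal V$ and $R\mathcal V\subset\mathcal U_0$. Therefore
$$R^2\mathcal V\subset i\mathcal V,\qquad R^2\mathcal U_0\subset i\mathcal U_0.$$
The projection $E$ is a strong limit both of even and of odd real polynomials in $R^2$. Hence $E\mathcal V\subset\mathcal V\cap i\mathcal V$ and $E\mathcal U_0\subset\mathcal U_0\cap i\mathcal U_0$. It follows that
$$R\mathcal U_0\subset\mathcal V\cap i\mathcal V,\qquad R\mathcal V\subset\mathcal U_0\cap i\mathcal U_0.$$
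By (8), the right sides are complex orthogonal to $\mathcal U_0$ and to $\mathcal V$, respectively. So $\langle a\otimes b,\Omega\rangle=0$ whenever $a,b$ both lie in the closed complex span of $\mathcal U_0$, or both lie in that of $\mathcal V$. It suffices to show that one of these alternatives holds for $\xi,\kappa$.

Suppose that the complex span of $\mathcal U_0$ is not dense, and let $v\in\mathcal N$ be nonzero and complex orthogonal to it. For bounded Hermitian $B$,
$$B\psi-\langle B\rangle\psi-(\operatorname{Tr}\dot SB)\xi\in\mathcal U_0.$$
Hence $\langle v,B\psi\rangle=\alpha\operatorname{Tr}\dot SB$ with $\alpha=\langle v,\xi\rangle$. In operator form this is $\sqrt Sv^*=\alpha\dot S$. As $\sqrt S$ is injective on $\mathcal H_S$, we have $\alpha\ne0$, so $\operatorname{Ran}\dot S\subset\operatorname{Ran}\sqrt S$. For $s_j>0$, the identities
$$\dot Se_j=-i(s_j-S)Ae_j=\tfrac12(s_j+S)Le_j$$
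now show that $Ae_j$ and $Le_j$ belong to $\operatorname{Ran}\sqrt S$.

If $S$ has finite rank, this makes $\mathcal H_S$ a finite dimensional invariant subspace of $A$, which is impossible. This proves the second assertion.

In general, the bounded operators $A\sqrt S$ and $L\sqrt S$ then have ranges in $\mathcal H_S$. Therefore $ALe_j$ and $LAe_j$ belong to $\mathcal H_S$, and $\xi,\kappa\in(\mathcal H_S\otimes\mathcal K)\cap\mathcal N$. This space lies in the closed complex span of $\mathcal V$, because the vectors $Y\psi$, with $Y$ bounded in $\mathcal K$, are dense in $\mathcal H_S\otimes\mathcal K$. $\Box$
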